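# WHEN BROADER PRETRAINING HURTS EVERY IN-CONTEXT LEARNER: AN EXACT LAW AT LOW NOISE AND ITS COLLAPSE WITHOUT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding source tasks to pretraining can hurt a given in-context estimator on a target family. We ask how much of this harm no learner can avoid. We study underdetermined inverse linear regression with isotropic Gaussian design, context length $n$, and dimension $d=n/\theta$. The learner knows the pooled task distribution. The target is an unknown sub-population of mass $e^{-K}$, arbitrary apart from a fourth-moment normalization. When $\theta$ stays away from one and the Gaussian noise level satisfies $n^{-1/4}\ll\sigma\ll1$, we prove that the minimax target excess risk is $(1-\theta)\operatorname{erf}\big(K/(2\sqrt{(1-\theta)n})\big)+o(1)$. Without noise, this law fails. For every $n<d$, two equally frequent families can force every learner to have excess risk arbitrarily close to, or above, $0.19(1-\theta)$ on one of them. The proof gives a version for measures of Falconer's theorem on prescribed projections. Intermediate noise levels remain open.

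## 1 INTRODUCTION

A pretrained in-context learner serves many task families, each of which is a small part of its training data. The user of one family would prefer a model that knows the prior of that family. We ask how much this user loses, and whether a better learner could remove the loss.

Anonymous (2027) studied this question in inverse linear regression (ILR), where a task vector is estimated from fewer equations than unknowns. They showed that a ridge estimator built on the leading eigenspace of a pooled covariance loses the target subspace once the source fraction passes a threshold. Their theorem concerns Gaussian families and one estimator. It leaves open whether the harm comes from the estimator or from pooling itself.

We allow general task families and arbitrary estimators, and we give the learner the pooled distribution exactly. It lacks only the knowledge of which sub-population is the target. We call the resulting minimax excess risk $V$ the *price of pooling*.

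**Informal main result.** Let the target have mass $e^{-K}$, and let $\theta=n/d$ stay away from one. For $n^{-1/4}\ll\sigma\ll1$,

$$V=(1-\theta)\operatorname{erf}\left(\frac{K}{2\sqrt{(1-\theta)n}}\right)+o(1).\tag{1}$$

The ceiling $1-\theta$ is the error of the minimum-norm least-squares estimate (mLSE) on unit-norm tasks, and the mLSE needs no pretraining. Thus a context of length $n$ can serve $e^{o(\sqrt n)}$ equally frequent families at vanishing cost, and in the worst case no more. At $\sigma=0$, two families already cost a constant fraction of the ceiling (Table 1).

Table 1: The price of pooling. The first three rows are limits with $\theta$ bounded away from one. The last row holds for every $n<d$.

| Noise | Rarity of the target | Price $V$ |
|---|---|---|
| $n^{-1/4}\ll\sigma\ll1$ | $\sigma^{-2}\ll K\ll\sqrt n$ | $(1+o(1))K\sqrt{(1-\theta)/(\pi n)}$ |
| $n^{-1/4}\ll\sigma\ll1$ | $K\asymp\sqrt n$ | Formula (1) |
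| $n^{-1/4}\ll\sigma\ll1$ | $K\gg\sqrt n$ | $1-\theta+o(1)$ |
| $\sigma=0$ | $K\ge\log2$ | Between $0.19(1-\theta)$ and $1-\theta$ |

**Main contributions.**

1. *The exact price at low noise.* We prove (1) by an upper bound for every source distribution and a matching lower bound for every learner. The key identity expresses the harm as a correlation between a log-likelihood ratio and the squared length of the noiseless mLSE.
2. *Constant harm without noise.* We show that no bound tending to zero with $n$ holds uniformly in the noise level. The hard families can be arbitrarily close to one full-rank Gaussian, so their covariances give no warning.

**Scope.** Both results are worst-case statements at a prescribed context length. The lower bounds hold for any architecture and any number of pretraining tasks. The upper bound is statistical and does not supply an efficient algorithm.

### 1.1 Related Work

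**Task diversity and transfer.** The Bayesian view of in-context learning (ICL) is due to Xie et al. (2022), and Lu & Yu (2025) apply it to ILR. Raventós et al. (2023) study finite task pools, and Letey et al. (2026) study covariance mismatch. We take the regression model and risk criterion from Anonymous (2027).

**Adaptation to mixtures.** For log loss averaged over all positions in the context, identifying one of $J$ components costs at most $(\log J)/n$ (Jeon et al., 2024). Wakayama & Suzuki (2025) obtain exponentially fast identification when each example separates the families by a fixed amount. Ma et al. (2025) prove adaptation to the optimal convergence rate over smoothness classes. We compare with the exact target Bayes rule at one context length, with no separation assumption.

**Information and estimation.** Our integration by parts is related to the mismatched-estimation identity of Verdú (2010) and the overlap identities of Ghirlanda & Guerra (1998). Reeves & Pfister (2019) control posterior correlations in the linear model for most sample sizes. Our low-noise lower bound uses random coding at the dispersion scale (Polyanskiy et al., 2010), inside an all-or-nothing transition (Reeves et al., 2019).

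**Prescribed projections.** Falconer (1986), following Davies (1952), constructed sets with prescribed projections in almost every direction. We borrow the "Venetian blind" idea of replacing mass by thin slats at many scales. Our application also requires control of the mass on each fiber, which we obtain through the branching limit of Feller (1951).

## 2 SETUP AND BAYESIAN FORMULATION

A task is a vector $w\in\mathbb R^d$, and its context is

$$Y=Xw+\sigma\varepsilon,\qquad X\in\mathbb R^{n\times d},\quad n<d.$$

The entries of $X$ and $\varepsilon$ are independent standard normals, independent of $w$. Write $\theta=n/d$, let $\Pi$ project onto the row space of $X$, and set $\Pi_\perp=I-\Pi$. The mLSE is $X^\dagger Y$, which equals $\Pi w$ when $\sigma=0$. We write $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function.

Pretraining tasks are drawn independently, without family labels, from

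$$P_\nu=(1-\nu)P_0+\nu P_s,\qquad K:=\log\frac1{1-\nu}.$$

**Assumption 1 (Normalization).** *The target prior satisfies $\int|w|^4\,dP_0\le1$. The source prior $P_s$ is unrestricted.*

### 2.1 The target and pooled posterior means

Let $m_0(X,Y)$ and $m_\nu(X,Y)$ be the posterior means under $P_0$ and $P_\nu$. The first is the target Bayes rule. The second is the ideal outcome of pooled pretraining under squared loss. The target excess Bayes risk of an estimator is

$$\mathcal E_0(\hat w):=\mathbb E|\hat w-m_0|^2=\mathbb E|\hat w-w|^2-\mathbb E|m_0-w|^2,\qquad w\sim P_0.$$

It is also the excess prediction error at a fresh isotropic query.

### 2.2 Unavoidable negative transfer

**Definition 2 (Price of pooling).** *Define*

$$V=V(n,d,\sigma,K):=\sup_{P}\ \inf_{\hat w}\ \sup_{P_0}\ \mathcal E_0(\hat w),$$

*where $P$ ranges over pooled priors, and $P_0$ ranges over priors that satisfy Assumption 1 and $e^{-K}P_0\le P$.*

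The estimator may depend on $P$. A learner trained on samples from $P$ is a randomized estimator of this kind, and randomization does not help, by Jensen's inequality. Lower bounds on $V$ therefore apply to every such learner.

## 3 THE EXACT PRICE AT LOW NOISE

We first state the law and then the two propositions behind it. Proofs are in Appendix A.

**Theorem 3 (Exact price of pooling).** *Let $n\to\infty$ with $\theta\le\theta_0<1$, $\sigma\to0$, and $\sigma^2\min\{K,n/K\}\to\infty$. Then*

$$V=(1+o(1))\,(1-\theta)\operatorname{erf}\left(\frac{K}{2\sqrt{(1-\theta)n}}\right).$$

*The pooled posterior mean $m_\nu$ attains the upper bound, uniformly over targets and sources satisfying Assumption 1.*

**Corollary 4 (Phase transition).** *If $\theta\le\theta_0<1$ and $n^{-1/4}\ll\sigma\ll1$, then (1) holds for every sequence $K\ge0$. In particular, $V\to0$ if and only if $K=o(\sqrt n)$. In that case $\mathcal E_0(m_\nu)\to0$ uniformly.*

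**Remark 5 (The spectral threshold).** After normalization, the Gaussian targets of Anonymous (2027) satisfy Assumption 1. In the regime of Corollary 4, $m_\nu$ has vanishing excess risk for every fixed $\nu<1$ and every source, even beyond their mixing threshold. Their risk plateau is therefore a property of the rank-constrained estimator.

### 3.1 The mLSE length and the likelihood ratio

Let $p_0(Y\mid X)$ and $p_\nu(Y\mid X)$ be the marginal likelihoods. Put $e=w/|w|$, using a fixed unit vector if $w=0$, and define

$$\ell:=\log\frac{p_0}{p_\nu},\qquad B:=|\Pi e|^2,\qquad \beta:=\sqrt{2n(1-\theta)},\qquad \zeta:=\frac{dB-n}{\beta}.$$

Then $\ell\le K$. The variable $B$ has law $\mathrm{Beta}(n/2,(d-n)/2)$ and is independent of $w$. The variable $\zeta$ is centered, has variance at most one, and is asymptotically standard normal.

**Proposition 6 (Risk identities).** *Under the hypotheses of Theorem 3 and Assumption 1, let $\psi$ be a fixed bounded Lipschitz function. Uniformly over compactly supported priors, with $w\sim P_0$,*

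$$\mathbb E\big[\psi(\zeta)\langle\Pi_\perp w,m_0-m_\nu\rangle\big]=\frac\beta n\,\mathbb E\big[|w|^2(\zeta\psi(\zeta)-\psi'(\zeta))\,\ell\big]+o(K/\sqrt n),\tag{2}$$

$$\mathbb E\big[\psi(\zeta)\langle\Pi_\perp m_\nu,w-m_\nu\rangle\big]=o(\min\{1,K/\sqrt n\}),\tag{3}$$

$$\mathbb E|\Pi(m_0-m_\nu)|^2=o(\min\{1,K/\sqrt n\}).\tag{4}$$

Taking $\psi=1$ gives

$$\mathcal E_0(m_\nu)=\frac1n\,\mathbb E\big[(d|\Pi w|^2-n|w|^2)\,\ell\big]+o(K/\sqrt n).$$

Pooling therefore hurts to the extent that the evidence for the target depends on how much of the task the design happens to see. That amount fluctuates on the scale $\sqrt n$, while the evidence is capped at $K$.

The extremal priors are unions of small spheres. Set $\eta=\sqrt\sigma$. For an orthogonal matrix $O$, let $\mu_O$ be the law of $O(\sqrt{1-\eta^2},\eta u,0)$, where $u$ is uniform on the unit sphere of $\mathbb R^{n+2}$. Let $R(N)$ be the Bayes risk of $N^{-1}\sum_{j\le N}\mu_{O_j}$, averaged over independent Haar matrices $O_j$.

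**Proposition 7 (Risk of a random task pool).** *Under the hypotheses of Theorem 3, there are constants $I_n$ with $I_n/\sqrt n\to\infty$ such that*

$$\frac{\log N-I_n}{\beta/2}\to x\in\mathbb R\quad\Longrightarrow\quad R(N)=(1-\theta)\Phi(x)+o(1).$$

Pooling $e^K$ such families increases $\log N$ by $K$. Centering this increase at $I_n$ gives (1).

## 4 NEGATIVE TRANSFER WITHOUT NOISE

Formula (1) does not involve $\sigma$, which suggests that it should also hold at $\sigma=0$. It does not. Write $\mathcal R(P)$ for the noiseless Bayes risk of a prior $P$, write $W_2$ for the Wasserstein distance, and set

$$c_J:=\max\{0.19,\ 1-2/\sqrt J\}.$$

**Theorem 8 (Constant harm at every context length).** *Fix $1\le n<d$, $\sigma=0$, and $\epsilon>0$. Let $P$ have a continuous density $f$ with $f(x)\le Ce^{-c|x|^2}$ for some $c,C>0$.*

*(a) Every learner. For each $J\ge2$, there are priors $P_1,\dots,P_J$ with $W_2(P_j,P)<\epsilon$ such that every estimator has excess Bayes risk greater than $c_J\mathcal R(P)$ on at least one of them. If $P$ has compact support, their supports lie within distance $\epsilon$ of it.*

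*(b) A prescribed target. Let $P_0=P$ and $0<\nu\le1/2$. There is a source with $W_2(P_s,P_0)<\epsilon$ such that $\mathcal E_0(m_\nu)>\nu\mathcal R(P)/8$.*

*For the same priors, both conclusions persist for all sufficiently small $\sigma>0$.*

**Corollary 9 (The noiseless price).** *For all $n<d$ and $K\ge\log2$, with $J=\lfloor e^K\rfloor$,*

$$c_J(1-\theta)\le V(n,d,0,K)\le1-\theta.$$

For example, take $\nu=1/2$ and $d=2n$. The price tends to zero along $\sigma=n^{-1/8}$, but it is at least $0.095$ for every $n$ when $\sigma=0$.

**Remark 10 (Covariances do not detect the harm).** The covariances in Theorem 8 can be arbitrarily close to that of $P$. By working inside the target subspace, part (b) also covers Gaussian targets of rank greater than $n$. It does not cover the ranks below $n$ considered by Anonymous (2027), for which the noiseless Bayes risk is zero.

### 4.1 Prescribing the slices of a prior

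Put $k=d-n$ and split $X=[X_1\ X_2]$ with $X_1$ square. Almost surely, the noiseless posterior depends only on

$$A=X_1^{-1}X_2\in\mathbb R^{n\times k},\qquad y=X_1^{-1}Y=\pi_Aw,\qquad \pi_A(z,v):=z+Av.$$

The law of $A$ has a density. A prior density $h$ puts mass

$$\mathsf Sh(A,y):=\int h(y-Av,v)\,dv$$

on the solution set $\{\pi_Aw=y\}$. Let $C_c^+$ denote the nonnegative continuous functions with compact support.

**Theorem 11 (Prescribed slices).** *Let $h\in C_c^+(\mathbb R^{n+k})$, and let $\tau:\mathbb R^{n\times k}\to[0,\infty)$ be any measurable function. There are random $h_l\in C_c^+$, supported within distance $1/l$ of the support of $h$, such that $\int h_l\to\int h$ in probability and, for almost every $(A,y)$ and all $s\ge0$,*

$$\mathbb E\,e^{-s\,\mathsf Sh_l(A,y)}\longrightarrow\exp\left(-\frac{s\,\mathsf Sh(A,y)}{1+s\tau(A)}\right).\tag{5}$$

For $\tau(A)>0$, the limit is the law of a sum of $\mathrm{Poisson}(\mathsf Sh/\tau)$ independent exponential variables with mean $\tau$. Thus a single prior breaks into lumps on each solution set, and the lump size can be chosen separately for each design. We choose it so that a typical solution set contains a few lumps from each family. The family label then says a great deal about the task, but the context cannot determine the label.

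## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** In the low-noise range studied here, unavoidable negative transfer is governed by $K/\sqrt n$ and follows an error-function law. Without noise, even two nearly identical families can hurt every learner at any prescribed context length below the dimension. A general guarantee that longer contexts make pooling harmless must therefore use noise or some regularity of the priors.

**Limitations.** The design is isotropic Gaussian. We do not determine the exact price at a fixed noise level, or the best constant at $\sigma=0$. The priors in Theorem 8 have structure at very fine scales, and we give no quantitative bound on the noise they tolerate. The crossover between the two regimes is open, as is the question of when a trained transformer approaches $m_\nu$.

## A PROOFS OF THE MAIN THEORY

**Outline.** Sections A.1–A.2 prove the upper bound in Theorem 3, and Section A.3 proves the lower bound. Sections A.4–A.5 treat the noiseless problem and can be read independently.

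In A.1–A.3, the hypotheses of Theorem 3 are in force. They imply $K\to\infty$, $K=o(n)$, $\sigma^2\sqrt n\to\infty$, and

$$\sigma^{-1}\sqrt{K/n}=o(\min\{1,K/\sqrt n\}).\tag{6}$$

Set $a_n=K/\beta$, so that the claimed price is $(1-\theta)(2\Phi(a_n)-1)$. Passing to subsequences, we may assume $a_n\to a\in[0,\infty]$.

### A.1 Moment bounds and integration by parts

Assume for now that both priors have compact support. We use the following bound (Halko et al., 2011, Proposition 10.4), valid for $d-n\ge4$ and $t\ge1$:

$$\Pr\left(\|X^\dagger\|_{\rm op}\ge\frac{\exp(1)\sqrt d}{d-n+1}\,t\right)\le t^{-(d-n+1)}.\tag{7}$$

In particular, $\sqrt d\,\|X^\dagger\|_{\rm op}$ has bounded $L^q$ norm for $q\le(d-n)/2$.

Put $\bar s=|Y|/\sqrt n$. For $v\in\mathbb R^d$, define $s_v^2=|v|^2+\sigma^2$, $\varepsilon_v=(Y-Xv)/\sigma$, and

$$N_v=|\varepsilon_v|^2-n,\qquad H_v=\frac{\langle\varepsilon_v,Y\rangle}{\sigma}-n,\qquad Z_v=d|\Pi v|^2-n|v|^2+(d-n)\sigma\langle v,X^\dagger\varepsilon_v\rangle.$$

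The context is generated from $w\sim P_0$. A *replica* is either $w$ itself or a conditionally independent draw from the target or pooled posterior.

**Lemma 12 (Moments of replicas).** *For every replica $v$ and fixed $q$, the variable $s_v/\bar s$ has $L^q$ norm $O(1)$. The variables $N_v$, $\sigma H_v/s_v$, and $Z_v/s_v^2$ have $L^q$ norm $O(\sqrt{nK})$. Moreover, $\|\bar s\|_{L^4}=O(1)$ and $\|\ell_-\|_{L^2}\le\sqrt2$.*

*Proof.* First generate the context from a fixed task $v$, and let $2\le q\le cn$ for a small constant $c$. Since $n\bar s^2/s_v^2\sim\chi_n^2$, the ratio $s_v/\bar s$ has bounded $L^q$ norm. Both $N_v$ and $\sigma H_v/s_v$ are sums of $n$ independent centered products of two standard normals. Bernstein's inequality bounds their $L^q$ norms by $O(\sqrt{nq})$.

Write $B=U/(U+U')$ with independent $U\sim\chi_n^2$ and $U'\sim\chi_{d-n}^2$. Since $B$ is independent of $U+U'$,

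$$dB-n=\mathbb E[(U-n)-\theta(U+U'-d)\mid B].$$

Jensen's inequality gives $\|dB-n\|_{L^q}=O(\sqrt{nq})$. Given $X$, the last term of $Z_v$ is centered Gaussian with standard deviation at most $d\sigma|\Pi v|\|X^\dagger\|_{\rm op}$. By (7), that term has $L^q$ norm

$$O(\sigma|v|\sqrt{nq}).\tag{8}$$

Thus $Z_v/s_v^2$ has $L^q$ norm $O(\sqrt{nq})$.

For a target replica, $(v,X,Y)$ has the law just considered, with $v\sim P_0$. For a pooled replica, its law has density $e^\ell\le e^K$ relative to that law with $v\sim P_\nu$. This multiplies $L^K$ norms by at most $\exp(1)$. Taking $q=K$ proves the replica bounds, since $K\to\infty$.

The bound on $\bar s$ follows from Assumption 1. Finally, Markov's inequality gives $\Pr(\ell<-t)\le e^{-t}$. □

For fixed $v$, put $u=\Pi_\perp v$ and define

$$D_vG:=\frac{d}{dt}G(X+tYu^\top,\ Y+t|u|^2Y)\Big|_{t=0}.$$

This motion keeps the residual $Y-Xv$ fixed.

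**Lemma 13 (Integration by parts).** *Generate the context from the fixed task $v$. Let $G$ be locally bounded, and locally Lipschitz where $X$ has full rank. If $|Y|G$, $Z_vG$, and $D_vG$ are integrable, then $\mathbb E[D_vG]=\mathbb E[Z_vG]$.*

*Proof.* At fixed $\varepsilon$, the operator $D_v$ differentiates along the field $X\mapsto Yu^\top$. This field is orthogonal to $X$, because $Xu=0$. From

$$d\Pi=X^\dagger(dX)\Pi_\perp+\Pi_\perp(dX)^\top X^{\dagger\top},\tag{9}$$

we get $\sum_j\partial u_j/\partial X_{ij}=-(d-n)(X^{\dagger\top}v)_i$. The divergence of the field is therefore

$$n|u|^2-(d-n)\langle v,X^\dagger Y\rangle=-Z_v.$$

Integrate by parts against the Gaussian density. The rank-deficient matrices have codimension at least two and the field is locally bounded, so they contribute no boundary term. □

### A.2 Proof of Proposition 6 and the upper bound

*Proof of Proposition 6.* Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_n)$ density, and put $\Delta=m_0-m_\nu$. Direct differentiation gives

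$$D_v\log\phi_\sigma(Y-Xz)=-(n+H_z)\langle\Pi_\perp v,v-z\rangle.\tag{10}$$

Averaging over $z$ under the relevant posterior gives $D_v\log p_0$ or $D_v\log p_\nu$.

For replicas $v$ and $z$, the term containing $H_z$ is at most $|H_z|s_v(s_v+s_z)$ in absolute value. This is $\bar s^3/\sigma$ times a variable with $L^4$ norm $O(\sqrt{nK})$. By Hölder's inequality, its expectation is $O(\sqrt{nK}/\sigma)$. We call terms of this size in $L^1$ *negligible*. After division by $n$, they are controlled by (6).

Equation (9) also gives

$$D_v\zeta=\frac{2d}{\beta}\langle e,X^\dagger Y\rangle\langle\Pi_\perp v,e\rangle.\tag{11}$$

*Step 1: identity (2).* Apply Lemma 13 with $v=w$ and $G=\psi(\zeta)\ell$. By (10), $D_w\ell$ equals $n\langle\Pi_\perp w,\Delta\rangle$ plus a negligible term. Hence

$$n\,\mathbb E[\psi\langle\Pi_\perp w,\Delta\rangle]=\mathbb E[(\psi Z_w-\psi'D_w\zeta)\ell]+O(\sqrt{nK}/\sigma).$$

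By (8), $Z_w=\beta|w|^2\zeta+o(\sqrt n)$ in $L^2$. By (8), (11), and concentration of $B$,

$$D_w\zeta=\frac{2d}\beta(1-B)\big(B|w|^2+\sigma\langle w,X^\dagger\varepsilon\rangle\big)=\beta|w|^2+o(\sqrt n)\quad\text{in }L^2.$$

Since $\|\ell\|_{L^2}=O(K)$, this proves (2).

*Step 2: identity (3).* For fixed $z$, let $\zeta_z$ be $\zeta$ with $z$ in place of $w$. Apply Lemma 13 to

$$G=\psi(\zeta_z)\,\frac{\phi_\sigma(Y-Xz)}{p_\nu(Y\mid X)},$$

and integrate over $v\sim P_\nu$ and $z\sim P_0$. The likelihood ratio turns the law of $(z,v,X,Y)$ into that of $(w,w',X,Y)$, where $w'$ is a pooled replica. By (10),

$$n\,\mathbb E[\psi\langle\Pi_\perp w',w-m_\nu\rangle]=\mathbb E[\psi Z_{w'}-\psi'D_{w'}\zeta]+O(\sqrt{nK}/\sigma).$$

Lemma 12 gives $\mathbb E|Z_{w'}|=O(\sqrt{nK})$. Since $|\langle e,X^\dagger Y\rangle|\le\sqrt B\,\|X^\dagger\|_{\rm op}|Y|$, equation (11) gives $\mathbb E|D_{w'}\zeta|=O(\sqrt n)$. These bounds also verify the integrability conditions of Lemma 13 for almost every $(z,v)$. Averaging over $w'$ proves (3).

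*Step 3: identity (4).* For a context generated from $v$, Gaussian integration by parts in the noise gives

$$\mathbb E\langle\nabla_YG,Y-Xv\rangle=\mathbb E[N_vG].$$

Also $\nabla_Y\ell=X\Delta/\sigma^2$. Use $G=\ell$ under $P_0$ and $G=e^\ell$ under $P_\nu$ to obtain, under the target law,

$$\sigma^{-2}\mathbb E\langle X\Delta,Y-Xm_0\rangle=\mathbb E[N_w\ell],\qquad \sigma^{-2}\mathbb E\langle X\Delta,Y-Xm_\nu\rangle=\mathbb E N_{w'}.$$

Subtracting, and using $\|N_w\|_{L^2}=\sqrt{2n}$, gives $\mathbb E|X\Delta|^2=O(\sigma^2K\sqrt n)$.

Moreover, $X\Delta=\sigma\mathbb E[\varepsilon_{w'}-\varepsilon_w\mid X,Y]$ has $L^4$ norm $O(\sigma\sqrt n)$. Now use $|\Pi\Delta|\le\|X^\dagger\|_{\rm op}|X\Delta|$ and split according to (7) with $t=2$. This gives

$$\mathbb E|\Pi\Delta|^2=O\big(\sigma^2\min\{1,K/\sqrt n\}+e^{-cn}\big),$$

which proves (4). □

*Proof of the upper bound in Theorem 3.* By (3) with $\psi=1$ and (4),

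$$\mathcal E_0(m_\nu)=\mathbb E\langle\Pi_\perp w,\Delta\rangle+o(\min\{1,K/\sqrt n\}).$$

For finite $a$, choose $\psi(x)=\min\{1,e^{(x^2-a^2)/2}\}$. Then $x\psi-\psi'=x\mathbf 1\{|x|>a\}$. Use (2), the bounds $\ell\le K$ and $\|\ell_-\|_{L^2}\le\sqrt2$, and the independence of $\zeta$ and $w$. Since $\mathbb E[\zeta;\zeta>a]\to\phi(a)$ and $\beta K/n=2(1-\theta)a_n$,

$$\mathbb E[\psi\langle\Pi_\perp w,\Delta\rangle]\le2(1-\theta)a_n\big(\phi(a)+o(1)\big).\tag{12}$$

If $a=0$, then $\psi=1$ and this is the required bound.

Otherwise put $\chi=1-\psi$, with $\chi=1$ when $a=\infty$. By (3),

$$\mathbb E[\chi\langle\Pi_\perp w,m_\nu\rangle]=\mathbb E[\chi|\Pi_\perp m_\nu|^2]+o(1)\ge-o(1).$$

Let $w^0$ be a second target replica. Both $|\Pi_\perp w|$ and $|\Pi_\perp w^0|$ equal $\sqrt{1-\theta}\,\bar s+o(1)$ in $L^2$. Consequently,

$$\mathbb E[\chi\langle\Pi_\perp w,m_0\rangle]\le\mathbb E[\chi\,|\Pi_\perp w|\,|\Pi_\perp w^0|]=\mathbb E[\chi\,|w|^2(1-B)]+o(1).$$

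The last two displays give

$$\mathbb E[\chi\langle\Pi_\perp w,\Delta\rangle]\le(1-\theta)\,\mathbb E\chi(\zeta)+o(1).\tag{13}$$

This settles $a=\infty$. For finite $a$, we have $\mathbb E\chi(\zeta)\to2\Phi(a)-1-2a\phi(a)$, and adding (12) and (13) gives the claim.

Finally, consider general priors and condition each on a ball of growing radius. This preserves Assumption 1. Lemma 12 bounds $\mathbb E|w'|^2$ uniformly in the radius, so Fatou's lemma shows that the original pooled posterior has a finite second moment almost everywhere. The truncated likelihoods and posterior means therefore converge almost everywhere. A second application of Fatou's lemma transfers the risk bound. □

### A.3 Proof of Proposition 7 and the lower bound

**Lemma 14 (Likelihood of a spherical prior).** *Let $k\ge n+2$ and $\sigma\le\rho\le1$. Let $W$ be a standard Gaussian $n\times k$ matrix with row-space projector $\Pi_W$. Let $Y=\rho Wu+\sigma\varepsilon$, where $u$ is an independent uniform unit vector. For a deterministic $C=C(n,k,\rho,\sigma)$,*

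$$\log p(Y\mid W)=C-\frac k2|\Pi_Wu|^2+O_P\big(\sqrt{n\sigma/\rho}+\sigma^{-1}+\log n\big).$$

*Proof.* Put $H=\rho W/\sqrt k$ and $G=\sigma^2I+HH^\top$. Let $\tilde p$ be the $\mathcal N(0,G)$ density.

*Comparison with a Gaussian.* Let $f_j$ be the $\chi_j^2$ density. The first $n$ coordinates of $\sqrt k\,u$ have density $f_{k-n}(k-|x|^2)/f_k(k)$ relative to the standard Gaussian. By Stirling's formula, this ratio is $O(\sqrt{k/(k-n)})=O(\sqrt n)$. Hence $p/\tilde p=O(\sqrt n)$. Also $\Pr(p/\tilde p<e^{-t})\le e^{-t}$. Thus $\log p=\log\tilde p+O_P(\log n)$.

*The determinant.* If $\lambda_i$ are the eigenvalues of $HH^\top$, then

$$|\nabla_W\log\det G|^2=\frac{4\rho^2}k\sum_i\frac{\lambda_i}{(\sigma^2+\lambda_i)^2}\le\sigma^{-2}.$$

The Gaussian Poincaré inequality shows that $\log\det G$ has variance at most $\sigma^{-2}$.

*The quadratic form.* Set $\xi=(\sqrt k\,u,\varepsilon)$. Let $\Lambda$ and $\Lambda_0$ project onto the row spaces of $[H\ \ \sigma I]$ and $[H\ \ 0]$. Then

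$$Y^\top G^{-1}Y-k|\Pi_Wu|^2=\xi^\top(\Lambda-\Lambda_0)\xi.$$

The vector $\xi$ is isotropic and has Poincaré constant at most two. Given $W$, the right side therefore has mean zero and variance at most $8\|\Lambda-\Lambda_0\|_F^2=16\sigma^2\operatorname{tr}G^{-1}$.

Delete $j=\lfloor n\sigma/\rho\rfloor$ rows of $W$. Eigenvalue interlacing and the inverse-Wishart mean give

$$\sigma^2\,\mathbb E\operatorname{tr}G^{-1}\le j+\frac{\sigma^2k(n-j)}{\rho^2(k-n+j-1)}\le j+\frac{\sigma^2n(n+2)}{\rho^2(j+1)}\le\frac{4n\sigma}\rho.$$

Combining the three estimates proves the lemma. □

*Proof of Proposition 7.* The average of $\mu_O$ over $O$ is uniform on the unit sphere. Let $\bar p$ be the likelihood of this uniform prior, and set $i_j=\log(p_{O_j}/\bar p)$. By symmetry, suppose that $w$ comes from cluster 1. Every point of a cluster is at distance $\eta$ from its center.

Apply Lemma 14 to $\bar p$ with $(k,\rho)=(d,1)$. After subtracting the center, apply it to $p_{O_1}$ with $(k,\rho)=(n+2,\eta)$. In the second case, $k|\Pi_Wu|^2$ has variance at most four. We obtain constants $I_n$ such that

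$$i_1=I_n+\tfrac12\beta\zeta+o_P(\sqrt n).\tag{14}$$

Since $\Pr(i_1<-t)\le e^{-t}$ and $\zeta$ is asymptotically normal, $I_n/\sqrt n\to\infty$. From now on, put $t=\frac14\log n$.

*Upper bound.* If some $i_j$ exceeds $\log N+t$, output the center of one such cluster. Otherwise output the mLSE, projected onto the unit ball. For $j\ne1$, we have $\mathbb E[e^{i_j}\mid X,Y]=1$, so a wrong cluster qualifies with probability at most $e^{-t}$. Hence

$$R(N)\le4e^{-t}+\eta^2+\mathbb E\big[|w-X^\dagger Y|^2;\ i_1\le\log N+t\big].$$

Here $|w-X^\dagger Y|^2=1-\theta+o(1)$ in $L^1$. By (14), the bound is $(1-\theta)\Phi(x)+o(1)$.

*Lower bound.* Write the posterior mean as $m=\sum_jq_jm_j$, where $q_j\propto e^{i_j}$ and $m_j$ is the posterior mean within cluster $j$. Orthogonality gives

$$R(N)\ge\mathbb E|\Pi_\perp w|^2-\mathbb E\langle\Pi_\perp w,m\rangle.$$

The average $N^{-1}\sum_je^{i_j}$ is the likelihood ratio of the pool to $\bar p$. It is therefore at least $e^{-t}$ with probability at least $1-e^{-t}$. On this event, $q_j\le e^{t+i_j}/N$.

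For $j\ne1$, averaging $e^{i_j}$ times the posterior of cluster $j$ over $O_j$ gives the posterior under the uniform prior. That posterior is invariant under rotations of $\ker X$. Thus

$$\mathbb E\big[e^{i_j}|\langle\Pi_\perp w,m_j\rangle|\big]\le(d-n)^{-1/2},$$

and the wrong clusters contribute at most $e^t/\sqrt{d-n}=o(1)$ in total.

For the true cluster, $\langle\Pi_\perp w,m_1\rangle\le|\Pi_\perp w|^2+2\eta$. On the same event, $q_1\le e^{-t}$ unless $i_1>\log N-2t$. Therefore

$$R(N)\ge\mathbb E\big[|\Pi_\perp w|^2;\ i_1\le\log N-2t\big]-o(1)=(1-\theta)\Phi(x)-o(1).\qquad\square$$

*Proof of the lower bound in Theorem 3.* For an integer $J\le e^K$, split $JN$ random clusters into $J$ families of size $N$. Each family is an admissible target for their uniform pool. For any estimator, the average excess risk over the families is at least the pooled Bayes risk minus the average family Bayes risk. Averaging over the clusters gives

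$$V\ge R(JN)-R(N).\tag{15}$$

If $0<a<\infty$, take $J=\lfloor e^K\rfloor$ and choose $N$ corresponding to $x=-a$. Then $JN$ corresponds to $x=a$, and Proposition 7 gives the claim. If $a=\infty$, use smaller $J$ to obtain the same bound for every finite value of $a$.

If $a=0$, take $J=\lfloor e^K\rfloor$ and fix $\delta>0$. Start from $N=\lceil e^{I_n}\rceil$ and multiply by $J$ a total of $\lfloor\delta/(2a_n)\rfloor$ times. The increments of $R$ sum to $(1-\theta)(\Phi(\delta)-\frac12)+o(1)$. Applying (15) to the largest increment gives

$$V\ge(1-o(1))\,2a_n(1-\theta)\,\frac{\Phi(\delta)-1/2}{\delta}.$$

Let $\delta\to0$. □

*Proof of Corollary 4.* Theorem 3 applies whenever $K\asymp\sqrt n$. Both $V$ and the worst-case risk of $m_\nu$ are nondecreasing in $K$. The mLSE gives $V\le1-\theta+\sigma^2n/(d-n-1)$. These facts cover the subsequences along which $K/\sqrt n$ tends to zero or infinity. □

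### A.4 Proof of Theorem 11

For $\omega\in C_c^+(\mathbb R^{n+k})$, define its *energy* by

$$E_\omega(A):=\int\mathsf S\omega(A,y)^2\,dy.$$

Let $\mathcal C_{n,k}$ be the closure of the nonnegative linear combinations of energies, under local convergence in measure. It is a convex cone and contains finite almost-everywhere limits of its elements.

**Proof idea.** A cascade of Poisson resamplings realizes every $\tau\in\mathcal C_{n,k}$. Thin slats show that the cone contains functions of one matrix entry. We then use the cascade itself to enlarge the cone until it contains every nonnegative measurable function.

**Lemma 15 (Poisson cascade).** *Theorem 11 holds for every $\tau\in\mathcal C_{n,k}$.*

*Proof.* Fix a probability measure $\gamma$ on the triples $(s,A,y)$ that is equivalent to Lebesgue measure. It suffices to make the support displacement, the expected change in total mass, and the $L^1(\gamma)$ error in (5) arbitrarily small. A subsequence then converges almost everywhere, and monotonicity in $s$ extends the convergence to all $s$.

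This approximation property is preserved when $\tau$ converges in measure. We may therefore assume that $\tau=\sum_ic_iE_{\omega_i}$ is a finite sum with $\int\omega_i=1$.

One step with shape $\omega$, intensity $L$, and scale $\delta$ draws Poisson points $x_j$ with intensity $L\delta^{-n}h$. It replaces $h$ by

$$h'=L^{-1}\delta^{-k}\sum_j\omega\big((\cdot-x_j)/\delta\big)\in C_c^+.$$

The support moves by $O(\delta)$. The total mass has mean $\int h$ and variance $(\delta^n/L)\int h$. Also

$$\mathsf Sh'(A,y)=L^{-1}\sum_j\mathsf S\omega\big(A,(y-\pi_Ax_j)/\delta\big).$$

The Laplace functional of a Poisson process gives

$$\mathbb Ee^{-s\mathsf Sh'(A,y)}=\exp\left(-L\int\big(1-e^{-s\mathsf S\omega(A,z)/L}\big)\,\mathsf Sh(A,y-\delta z)\,dz\right).$$

As $\delta\to0$, continuity of $\mathsf Sh(A,\cdot)$ gives the limit $\exp(-\Psi(s)\mathsf Sh(A,y))$, where

$$\Psi(s)=L\int\big(1-e^{-s\mathsf S\omega(A,z)/L}\big)\,dz\le s.$$

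For fixed $A$ and bounded $s>0$, Taylor expansion gives

$$\frac1{\Psi(s)}=\frac1s+\frac{E_\omega(A)}{2L}+O(L^{-2}).\tag{16}$$

Now perform $\lfloor2c_iL\rfloor$ steps with each shape $\omega_i$. Send the scales to zero one at a time, beginning with the last. By conditioning and bounded convergence, the limiting Laplace exponent is the composition of the maps $\Psi$. By (16), its reciprocal tends to $1/s+\tau(A)$ as $L\to\infty$. Choosing $L$ large and then the scales successively small completes the proof. □

**Lemma 16 (Functions of one entry).** *For nonzero $a\in\mathbb R^n$ and $b\in\mathbb R^k$, and measurable $F:\mathbb R\to[0,\infty)$, the function $A\mapsto F(a^\top Ab)$ belongs to $\mathcal C_{n,k}$.*

*Proof.* By scaling and approximation, assume $|a|=1$ and $F\in C_c^+$. A Gaussian density with covariance $\Sigma$ has energy proportional to $\det(\pi_A\Sigma\pi_A^\top)^{-1/2}$. This function belongs to the cone by monotone approximation. By taking limits, the same holds for singular $\Sigma$ whenever the determinant is positive for all $A$.

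Let $\Sigma$ be the covariance of $(D^{1/2}g'-tga,\ gb)$, where $g\in\mathbb R$ and $g'\in\mathbb R^n$ are independent standard Gaussians and $D=I-(1-\epsilon^2)aa^\top$. The matrix determinant lemma gives

$$\det(\pi_A\Sigma\pi_A^\top)=(a^\top Ab-t)^2+\epsilon^2r(A),\qquad r(A)=1+|(I-aa^\top)Ab|^2.$$

Riemann sums show that the cone contains

$$\frac1{2\log(1/\epsilon)}\int\frac{F(t)\,dt}{\sqrt{(a^\top Ab-t)^2+\epsilon^2r(A)}}.$$

As $\epsilon\to0$, this converges pointwise to $F(a^\top Ab)$. □

**Lemma 17 (Line integrals are dense).** *For each $j\ge1$, the functions*

$$(A,y)\mapsto\int h(y-tA,t)\,dt,\qquad h\in C_c^+(\mathbb R^{j+1}),$$

*are dense, for local convergence in measure, among the nonnegative measurable functions on $\mathbb R^j\times\mathbb R^j$.*

*Proof.* These functions are the transforms $\mathsf Sh$ for $(n,k)=(j,1)$, and their closure is a convex cone. It contains $G(y)$ for every $G\in C_c^+$: multiply $G$ by an approximate identity in $t$.

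Let $Q=\prod_iI_i$ be a box. By Lemma 16, $\tau(A)=T\sum_i\mathbf 1\{A_i\notin I_i\}$ belongs to $\mathcal C_{j,1}$. Apply Lemma 15. For $A\in Q$, the limit in (5) is the constant $\mathsf Sh$. For $A\notin Q$, it is zero with probability at least $e^{-\mathsf Sh/T}$.

Taking $T$ large and choosing a realization of the cascade shows that $\mathbf 1_Q(A)\mathsf Sh(A,y)$ lies in the closure. Hence so does $\mathbf 1_Q(A)G(y)$. Nonnegative sums of these products are dense. □

*Proof of Theorem 11.* Call a surjective linear map of $A$ *good* if every nonnegative measurable function of it belongs to $\mathcal C_{n,k}$. We first prove an extension rule.

Suppose that $A\mapsto(x,x',z)$ is a surjective linear map with $x,x'\in\mathbb R^j$, and that $(x-tx',z)$ is good for every real $t$. The component $z$ may be absent. Riemann sums put

$$G(z)\int h(x-tx',t)\,dt$$

in the cone for all $G,h\in C_c^+$. Surjective linear maps pull null sets back to null sets. Lemma 17 therefore puts every nonnegative product $G(z)F(x,x')$ in the cone. Hence $(x,x',z)$ is good.

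By Lemma 16, each map $a^\top Ab$ is good. Use the rule with $j=1$ and induct on $i$. This shows that $(a_1^\top Ab,\dots,a_i^\top Ab)$ is good for all linearly independent $a_1,\dots,a_i$. In particular, $Ab$ is good for every $b\ne0$.

Now use the rule with $j=n$. The same induction shows that $(Ab_1,\dots,Ab_i)$ is good for all linearly independent $b_1,\dots,b_i$. Taking $i=k$ shows that $A$ itself is good. Lemma 15 completes the proof. □

### A.5 Proof of Theorem 8 and Corollary 9

*Step 1: a random prior with few lumps on each solution set.* Put $\rho=\mathsf Sf$. The Gaussian envelope makes the slice mass and slice first moment of $f$ bounded and continuous in $y$. Let $\bar m(A,y)$ and $v(A,y)$ be the posterior mean and the trace of the posterior covariance under $P$. Then

$$\mathcal R(P)=\mathbb E_A\int\rho v\,dy>0.$$

Fix $\lambda>0$. Take a locally finite continuous partition of unity whose supports have diameter at most $\eta$. Multiply it by $f$, and keep the finitely many nonzero pieces $f_c$ whose supports meet the ball of radius $1/\eta$. Choose $x_c$ in the support of $f_c$. Apply Theorem 11 independently to each piece, with

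$$\tau_c(A)=\rho(A,\pi_Ax_c)/\lambda.$$

Add the resulting functions and normalize.

Fix $(A,y)$ with $\rho(A,y)>0$, outside a null set. As the cascade index grows, piece $c$ contributes a $\mathrm{Poisson}(\mathsf Sf_c/\tau_c)$ number of exponential masses with mean $\tau_c$. Its mass stays within $2\eta$ of $x_c$. If $\mathsf Sf_c(A,y)>0$, then $|\pi_Ax_c-y|\le\|\pi_A\|_{\rm op}\,\eta$. Hence $\tau_c(A)\to\rho(A,y)/\lambda$ uniformly over these pieces as $\eta\to0$ along a sequence. The other pieces contribute nothing in the limit.

The slice mass and slice first moment therefore converge jointly in law to

$$\frac\rho\lambda\left(\sum_{i=1}^NT_i,\ \sum_{i=1}^NT_i\xi_i\right).\tag{17}$$

Here $N\sim\mathrm{Poisson}(\lambda)$, the $T_i$ are standard exponentials, and the $\xi_i$ are draws from the posterior under $P$, all independent.

A diagonal choice gives one sequence of random priors for which (17) holds at almost every such $(A,y)$. The total masses of the pieces are preserved in probability, so we may also require that these priors converge to $P$ in $W_2$, in probability. The support statement follows from Theorem 11.

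Write $S=\sum_iT_i$ and $Q=\sum_iT_i^2$, with $Q/S=0$ when $N=0$. Given $N\ge1$, the proportions $T_i/S$ are uniform on the simplex and independent of $S$. Thus $\mathbb E[Q/S\mid N]=2N/(N+1)$, and

$$\mathbb E[Q/S]=\lambda g(\lambda),\qquad g(\lambda):=\frac{2(\lambda-1+e^{-\lambda})}{\lambda^2}=2\int_0^1(1-t)e^{-\lambda t}\,dt.\tag{18}$$

*Step 2: part (a).* Take $J$ independent copies of the random prior. Let $\rho_j$ and $m_j$ be their slice masses and posterior means, and put $m=\sum_j\rho_jm_j/\sum_j\rho_j$. Pointwise minimization shows that every estimator has average excess risk at least

$$\mathbb E_A\int\frac1J\sum_j\rho_j|m_j-m|^2\,dy.\tag{19}$$

Terms with $\rho_j=0$ are set to zero. The integrand is then a nonnegative lower semicontinuous function of the masses and first moments.

To evaluate it under (17), use

$$\sum_j\rho_j|m_j-m|^2=\sum_j\rho_j|m_j-\bar m|^2-\Big(\sum_j\rho_j\Big)|m-\bar m|^2.$$

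Given the masses, an average of the $\xi_i$ with weights $T_i/S$ has mean squared distance $vQ/S^2$ from $\bar m$. The pooled collection has a $\mathrm{Poisson}(J\lambda)$ number of lumps. By (18), the limiting integrand has expectation

$$\rho v\,\big(g(\lambda)-g(J\lambda)\big).$$

Apply the portmanteau theorem and Fatou's lemma on the event that all $J$ priors are within $\epsilon$ of $P$. This event has probability tending to one. We obtain realizations for which (19) is at least $(g(\lambda)-g(J\lambda))\mathcal R(P)$, up to an arbitrarily small error.

The function $g$ is decreasing, and $g(2)-g(4)>0.19$. Also $1-\lambda/3\le g(\lambda)\le2/\lambda$, so the choice $\lambda=\sqrt{6/J}$ gives $g(\lambda)-g(J\lambda)>1-2/\sqrt J$. This proves (a).

*Step 3: part (b).* Use one random prior as the source, with $\lambda=\nu/(1-\nu)$. In the limit (17),

$$m_\nu-m_0=\frac{\sum_iT_i(\xi_i-\bar m)}{1+S}.$$

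Its mean squared length is $v\,\mathbb E[Q/(1+S)^2]$. We have $\mathbb EQ=2\lambda$ and $\mathbb E[QS]=6\lambda+2\lambda^2$. Jensen's inequality under the law tilted by $Q$ gives

$$\mathbb E\frac Q{(1+S)^2}\ge\frac{2\lambda}{(4+\lambda)^2}=\frac{2\nu(1-\nu)}{(4-3\nu)^2}>\frac\nu8.$$

Integrate against $\rho$ and choose a realization as in Step 2.

*Step 4: small positive noise.* Fix the chosen priors. Adding noise convolves their slice masses and first moments, in $y$, with the law of $\sigma X_1^{-1}\varepsilon$. These functions are bounded and continuous, so the convolutions converge pointwise as $\sigma\to0$. By Fatou's lemma, the strict inequalities persist for all sufficiently small $\sigma$. □

*Proof of Corollary 9.* The mLSE has risk $(1-\theta)\mathbb E|w|^2\le1-\theta$, which gives the upper bound.

For the lower bound, take a continuous radial density supported in $\{1-2\epsilon\le|x|\le1-\epsilon\}$. Its noiseless posterior mean is $\Pi w$, so $\mathcal R(P)\ge(1-2\epsilon)^2(1-\theta)$. The families in Theorem 8(a) lie in the unit ball and each has mass $1/J\ge e^{-K}$ in their uniform pool. They are therefore admissible in Definition 2, and

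$$V\ge c_J(1-2\epsilon)^2(1-\theta).$$

Let $\epsilon\to0$. □
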